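# A Short Proof of Gaussian Process Uniform Error Bounds with Unknown Hyperparameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Capone, Lederer and Hirche showed that a uniform error bound for a Gaussian process with known lengthscales can be widened to cover lengthscales that are inferred from data. Their proof treats the posterior variance with matrix inequalities and the posterior mean with reproducing kernel Hilbert spaces. We obtain both estimates from a single chain of inequalities for the mean squared error of a linear predictor. The argument uses a change of variables, a completed square and the Cauchy–Schwarz inequality. It gives their theorem under the same assumptions and with the same probability, and it halves the data-dependent term of the scaling factor.

## 1 Introduction

Safety certificates based on Gaussian processes (GPs) require a band around the posterior mean that contains the unknown function at all inputs simultaneously. When the kernel is known, a multiple of the posterior standard deviation provides such a band (Srinivas et al., 2012; Lederer et al., 2019). In applications, however, the lengthscales are estimated, and a wrong estimate changes both the center and the width of the band.

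Capone et al. (2022) account for both effects. They choose a box of lengthscales with high posterior probability, and bound the regression error by a multiple of the posterior standard deviation for the shortest lengthscales in the box. This paper gives an elementary proof of that result, their Theorem 3.7.

**Related work.** The original proof rests on eight auxiliary lemmas, five of which are quoted from the literature. Lübsen et al. (2024) follow the same steps for multi-task models, a setting developed further by Lübsen and Eichler (2025). We know of no shorter earlier proof.

Most of our ingredients are classical. The posterior variance is the minimum of a quadratic function of the prediction weights, and this function can be written as a Fourier integral (Wu and Schaback, 1993; Stein, 1999). Evaluating the weights of one model under the spectral density of another is standard in the study of misspecified kriging (Stein, 1999; Wang et al., 2020; Bevilacqua and Araya, 2026). The comparison of spectral densities across lengthscales appears in Bull (2011) and in Lemma A.5 of Capone et al. (2022). Closest to our treatment of the mean is Proposition 1 of Vakili et al. (2021), which implies that the norm of the optimal weights is at most the posterior standard deviation divided by the noise level.

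**Our contribution.** We show that the variance and the mean do not need separate arguments. We take the prediction weights for the shortest lengthscales and reflect them through the weights for the true lengthscales. The reflection does not change the mean squared error, and that error bounds both the true posterior variance and the displacement of the posterior mean. The resulting proof is self-contained and replaces the term $2\|y\|_2/\sigma_n$ in the original scaling factor by $\|y\|_2/\sigma_n$.

## 2 Gaussian Processes

We first fix the model and notation. Let $f:\mathcal X\to\mathbb R$ be an unknown function on $\mathcal X\subseteq\mathbb R^d$, modeled by a zero-mean GP with kernel $k_\vartheta$. The lengthscales $\vartheta$ range over a set $\Theta\subseteq(0,\infty)^d$. We write $T_\vartheta=\operatorname{diag}(\vartheta_1,\dots,\vartheta_d)$ and compare vectors entry by entry.

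**Assumption 2.1.** The kernel is $k_\vartheta(x,x')=k\big(T_\vartheta^{-1}(x-x')\big)$, where $k(0)=1$ and $k$ has Fourier transform $\kappa(\|\omega\|_2)$ for a non-negative, non-increasing function $\kappa$. That is,

$$
k(z)=\int_{\mathbb R^d}e^{2\pi \mathrm i\,\omega^\top z}\,\kappa(\|\omega\|_2)\,d\omega. \tag{1}
$$

This is the kernel assumption of Capone et al. (2022), with the Fourier pair written in the inverse direction. For the continuous integrable kernels used in their proof, the two forms agree by Fourier inversion, since the transform of such a kernel is integrable (Wendland, 2004, Corollary 6.12).

The data $\mathcal D$ consist of inputs $x_1,\dots,x_N\in\mathcal X$ and outputs $y_j=f(x_j)+\varepsilon_j$, with independent noise $\varepsilon_j\sim\mathcal N(0,\sigma_n^2)$ and $\sigma_n>0$. Set

$$
\mathbf k_\vartheta(x)=\big(k_\vartheta(x_j,x)\big)_{j=1}^N,
\qquad
\tilde K_\vartheta=\big(k_\vartheta(x_j,x_l)\big)_{j,l=1}^N+\sigma_n^2I .
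$$

Given $\vartheta$ and $\mathcal D$, the value $f(x)$ is Gaussian (Rasmussen and Williams, 2006) with mean and variance

$$
\mu_\vartheta(x)=\mathbf k_\vartheta(x)^\top\tilde K_\vartheta^{-1}y,
\qquad
\sigma_\vartheta^2(x)=1-\mathbf k_\vartheta(x)^\top\tilde K_\vartheta^{-1}\mathbf k_\vartheta(x). \tag{2}
$$

## 3 Uniform Error Bounds for Unknown Lengthscales

This section states the results, and Appendix A proves them. The next two assumptions are those of Capone et al. (2022), and our statements carry the same numbers as their counterparts there.

**Assumption 3.1 (Bayesian setting).** The lengthscales have prior density $p(\vartheta)$. Given $\vartheta$, the function $f$ is a zero-mean GP with kernel $k_\vartheta$.

**Assumption 3.2 (Scaling function).** For the chosen $\rho\in(0,1)$, a positive function $\beta$ is available such that every $\vartheta\in\Theta$ satisfies

$$
\mathrm P\Big(|f(x)-\mu_\vartheta(x)|\le\beta^{1/2}(\vartheta)\,\sigma_\vartheta(x)\ \ \forall x\in\mathcal X\ \Big|\ \mathcal D,\vartheta\Big)\ge1-\rho .
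$$

For bounding lengthscales $\vartheta'\le\vartheta''$ in $\Theta$, we write

$$
B=\{\vartheta\in\Theta:\vartheta'\le\vartheta\le\vartheta''\},
\qquad
\gamma=\Big(\prod_{i=1}^d\frac{\vartheta_i''}{\vartheta_i'}\Big)^{1/2}\ge1,
\qquad
b=\sup_{\vartheta\in B}\beta^{1/2}(\vartheta).
$$

The only auxiliary result we need is the following deterministic comparison.

**Lemma 3.3.** *Under Assumption 2.1, all $\vartheta\in B$ and $x\in\mathcal X$ satisfy*

$$
\sigma_\vartheta(x)\le\gamma\,\sigma_{\vartheta'}(x)
\qquad\text{and}\qquad
\Big|\mu_\vartheta(x)-\tfrac12\mu_{\vartheta'}(x)\Big|\le\frac{\|y\|_2}{2\sigma_n}\,\gamma\,\sigma_{\vartheta'}(x).
$$

**Remark 3.4.** The first inequality is Lemma 3.3 of Capone et al. (2022). The second places all posterior means from $B$ in one interval. Its center $\tfrac12\mu_{\vartheta'}(x)$ cancels when two of these means are compared.

The triangle inequality now gives an error bound when the true lengthscales are known to lie in $B$.

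**Theorem 3.5.** *Suppose that Assumptions 2.1 and 3.2 hold. Fix working lengthscales $\vartheta_0\in B$ and set*

$$
\beta_\star=\gamma^2\Big(b+\frac{\|y\|_2}{\sigma_n}\Big)^2 .
$$

*For every $\vartheta\in B$, the event*

$$
|f(x)-\mu_{\vartheta_0}(x)|\le\beta_\star^{1/2}\,\sigma_{\vartheta'}(x)\qquad\forall x\in\mathcal X \tag{3}
$$

*has probability at least $1-\rho$ given $\mathcal D$ and $\vartheta$.*

**Remark 3.6.** The original scaling factor is $\bar\beta=\gamma^2\big(b+2\|y\|_2/\sigma_n\big)^2$. Since $\beta_\star\le\bar\beta$, the bound (3) implies the original bound.

When no bounds on the lengthscales are known, the box is chosen from the posterior. For $\delta\in(0,1)$, let $\mathcal P_\delta$ be the set of pairs $\vartheta'\le\vartheta''$ whose box satisfies

$$
\int_B p(\vartheta\mid\mathcal D)\,d\vartheta\ge1-\delta .
$$

This leads to the main result.

**Theorem 3.7.** *Suppose that Assumptions 2.1, 3.1 and 3.2 hold. Let $(\vartheta',\vartheta'')\in\mathcal P_\delta$, and let $\vartheta_0$ and $\beta_\star$ be as in Theorem 3.5. Then*

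$$
\mathrm P\Big(|f(x)-\mu_{\vartheta_0}(x)|\le\beta_\star^{1/2}\,\sigma_{\vartheta'}(x)\ \ \forall x\in\mathcal X\ \Big|\ \mathcal D\Big)\ge(1-\delta)(1-\rho).
$$

*In particular, the same holds with $\bar\beta$ in place of $\beta_\star$.*

The probability is conditional on $\mathcal D$, so $\vartheta'$, $\vartheta''$ and $\vartheta_0$ may all depend on the data.

### 3.1 Extension to Unknown Noise and Signal Variance

Suppose that the kernel is $\sigma_f^2k_\vartheta$ and that Assumptions 3.1 and 3.2 refer to the triple $(\vartheta,\sigma_f,\sigma_n)$. Add the constraints $\sigma_f\le\overline\sigma_f$ and $0<\underline\sigma_n\le\sigma_n\le\overline\sigma_n$ to the box. All three results then hold with the model $(\vartheta',\overline\sigma_f,\overline\sigma_n)$ in place of $\vartheta'$ and with $\underline\sigma_n$ in the denominators.

The proof is the same. The integral in (5) below gains the factor $\sigma_f^2$, and each term of (5) is still at most $\gamma^2$ times the corresponding term for that model. The noise term is at least $\underline\sigma_n^2\|a\|_2^2$.

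### 3.2 Discussion

The original argument has two branches. For the variance, it uses the Fourier criterion for positive definiteness, the reversal of the matrix order under inversion, and block matrix inversion. For the mean, it uses a reproducing kernel Hilbert space inequality from Srinivas et al. (2012), a norm comparison from Bull (2011), and eigenvalue estimates for the posterior means. Our proof needs none of these. It shares with the original the comparison of spectral densities, which we rederive, and the concluding triangle inequality and averaging over $\vartheta$.

The proof of Lemma A.8 in Capone et al. (2022) also twice bounds a squared distance $\|u-v\|^2$ by $\|u\|^2+\|v\|^2$. This requires $\langle u,v\rangle\ge0$, which is not verified there. Lemma 3.3 avoids that step and confirms that their stated constant is valid.

Finally, Capone et al. impose $\vartheta_0\in B$ in their Theorem 3.5. Their Theorem 3.7 refers back to that theorem and is deduced from it, but does not repeat the condition. The following example shows that it cannot be dropped, even with the larger factor $\bar\beta$.

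Take $\Theta=(0,\infty)$, $k(z)=e^{-z^2}$, $\sigma_n=1$, $\mathcal X=\{0,h\}$, and the uniform prior on $B=[1,2]$. By Chebyshev's inequality and a union bound, $\beta\equiv2/\rho$ satisfies Assumption 3.2. Suppose that we observe the value $1$ once at $0$ and the value $0$ a total of $N-1$ times at $h$. Then $\bar\beta$ depends on neither $h$ nor $N$. Choose $\vartheta_0=h^2$. As $h\to0$, we have $k_{\vartheta_0}(0,h)\to0$, while $k_\vartheta(0,h)\to1$ uniformly on $B$. Hence (2) gives

$$
\mu_{\vartheta_0}(0)\to\frac12,\qquad
\mu_\vartheta(0)\to\frac1{N+1},\qquad
\sigma_\vartheta^2(0)\to\frac1{N+1},
$$

uniformly in $\vartheta\in B$. If we then let $N\to\infty$, the error $|f(0)-\mu_{\vartheta_0}(0)|$ tends to $1/2$ in posterior probability, whereas $\bar\beta^{1/2}\sigma_{\vartheta'}(0)$ tends to $0$. The probability that the bound holds therefore tends to zero.

## 4 Conclusion

The robust error bound of Capone, Lederer and Hirche follows from two properties of the mean squared error of a linear predictor. It is symmetric about its minimizer, and throughout the box it is at most $\gamma^2$ times the error for the shortest lengthscales. Together these properties control the posterior variance and the posterior mean, and they yield a smaller scaling factor.

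## A Proofs

**Proof of Lemma 3.3.** Fix $x$ and put $a_\vartheta=\tilde K_\vartheta^{-1}\mathbf k_\vartheta(x)$, so that $\mu_\vartheta(x)=a_\vartheta^\top y$. For $a\in\mathbb R^N$, define

$$
Q_\vartheta(a)=1-2a^\top\mathbf k_\vartheta(x)+a^\top\tilde K_\vartheta a ,
$$

the prior mean squared error of predicting $f(x)$ with weights $a$. We write it in two ways. Completing the square and using (2) gives

$$
Q_\vartheta(a)=\sigma_\vartheta^2(x)+(a-a_\vartheta)^\top\tilde K_\vartheta(a-a_\vartheta). \tag{4}
$$

Substituting $T_\vartheta\omega$ for $\omega$ in (1) gives $k_\vartheta(x,x')=\int e^{2\pi\mathrm i\,\omega^\top(x-x')}s_\vartheta(\omega)\,d\omega$, where $s_\vartheta(\omega)=\vartheta_1\cdots\vartheta_d\,\kappa(\|T_\vartheta\omega\|_2)$. Expanding the squared modulus below therefore shows that

$$
Q_\vartheta(a)=\sigma_n^2\|a\|_2^2+\int_{\mathbb R^d}\Big|e^{2\pi\mathrm i\,\omega^\top x}-\sum_{j=1}^Na_je^{2\pi\mathrm i\,\omega^\top x_j}\Big|^2s_\vartheta(\omega)\,d\omega. \tag{5}
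$$

For $\vartheta\in B$, we have $\vartheta_1\cdots\vartheta_d\le\gamma^2\vartheta_1'\cdots\vartheta_d'$ and $\|T_\vartheta\omega\|_2\ge\|T_{\vartheta'}\omega\|_2$. Since $\kappa$ is non-negative and non-increasing, $0\le s_\vartheta\le\gamma^2s_{\vartheta'}$. With $\gamma\ge1$, equation (5) yields $Q_\vartheta\le\gamma^2Q_{\vartheta'}$.

Now let $r=2a_\vartheta-a_{\vartheta'}$ be the reflection of $a_{\vartheta'}$ through $a_\vartheta$. Then

$$
\max\big\{\sigma_\vartheta^2(x),\ \sigma_n^2\|r\|_2^2\big\}
\ \le\ Q_\vartheta(r)
\ =\ Q_\vartheta(a_{\vartheta'})
\ \le\ \gamma^2Q_{\vartheta'}(a_{\vartheta'})
\ =\ \gamma^2\sigma_{\vartheta'}^2(x).
$$

The first inequality drops the non-negative last terms of (4) and (5), and both equalities follow from (4). The chain contains the first claim. The second follows from it by the Cauchy–Schwarz inequality, because $\mu_\vartheta(x)-\tfrac12\mu_{\vartheta'}(x)=\tfrac12r^\top y$. ∎

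**Proof of Theorem 3.5.** Apply Lemma 3.3 to both $\vartheta$ and $\vartheta_0$. On the event in Assumption 3.2, which has probability at least $1-\rho$, every $x\in\mathcal X$ satisfies

$$
\begin{aligned}
|f(x)-\mu_{\vartheta_0}(x)|
&\le|f(x)-\mu_\vartheta(x)|+\big|\mu_\vartheta(x)-\tfrac12\mu_{\vartheta'}(x)\big|+\big|\mu_{\vartheta_0}(x)-\tfrac12\mu_{\vartheta'}(x)\big|\\
&\le\Big(b+\frac{\|y\|_2}{\sigma_n}\Big)\gamma\,\sigma_{\vartheta'}(x).
\end{aligned}
$$

This is (3). ∎

**Proof of Theorem 3.7.** Let $E$ be the event (3). Conditioning on $\vartheta$, and using Theorem 3.5 and the definition of $\mathcal P_\delta$, we obtain

$$
\mathrm P(E\mid\mathcal D)\ \ge\ \int_B\mathrm P(E\mid\mathcal D,\vartheta)\,p(\vartheta\mid\mathcal D)\,d\vartheta\ \ge\ (1-\rho)(1-\delta).
$$

The statement for $\bar\beta$ follows from $\beta_\star\le\bar\beta$. ∎
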